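\documentclass[11pt]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Polynomial Time Algorithm for Projective Clustering with Many Flats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Projective clustering asks for $k$ flats of dimension $j$ that fit a set of points in $\R^d$. The known approximation algorithms that return exactly $k$ flats take time exponential in $k$. For arbitrary points, achieving any finite ratio is NP-hard, even if a small constant fraction of the points may be discarded. In this paper, we show that this barrier disappears under a strengthening of the regularity condition of Ding and Xu, and we determine the best possible ratio up to logarithmic factors. Suppose that the data lie within distance $\delta$ of a mixture of $k$ clusters, each dominated by $\omega$ times a log-concave distribution on a $j$-flat. The clusters may have any weights and shapes, and may cross or overlap. We find exactly $k$ flats that pass within $\tilde O(j\omega/\gamma)\,\delta$ of all but a $\gamma$ fraction of the data. The ratio does not depend on $k$ or $d$. The algorithm uses only a uniform sample and runs in $(jk/\gamma)^{O(j)}d$ time. It also gives constant ratios for the $L_\tau$ sense objectives and for data with any fraction of adversarial outliers. Conversely, we prove that ratio $c\,\omega/\gamma$ is NP-hard for an absolute constant $c>0$, already for lines. Our results rest on a dimension-free isolation lemma, a greedy peeling in random order, and a Kakeya-type hardness construction.
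\end{abstract}

\section{Introduction}

In $(k,j)$-projective clustering, we are given $n$ points in $\R^d$ and look for $k$ flats of dimension $j$ that are close to the points, either on average or in the worst case. In applications such as fitting lines to an image or planes to a scanned scene, $j$ is small and $k$ is large. In this paper, we ask when the problem can be approximated in time polynomial in $k$, without using extra flats.

Our starting point is the work of Ding and Xu \cite{DX12}. They study uniform sampling under two relaxations: a $\gamma$ fraction of the points may be discarded, or the optimal clusters are \emph{regular}, meaning that their coefficient of variation is bounded in every direction. Gaussian and Erlang clusters are their motivating examples. They treat $k$ as a constant, and their running times are exponential in it. Neither relaxation gives polynomial time, and even the two together do not (Remark \ref{rem-cv}). We show that a stronger form of regularity, which still includes those examples, does give polynomial time when outliers are allowed.

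\medskip
\noindent\textbf{Previous results:} Megiddo and Tamir \cite{MT82} proved that it is NP-hard to decide whether $k$ lines cover a planar point set. This excludes every finite ratio. Covering the largest number of points by $k$ lines is APX-hard \cite{DJ15}, and a recent preprint excludes constant factors for the number of lines in a cover \cite{Hit26}. The exact $L_2$ problem is W[1]-hard in $k$ \cite{BFG26}. Accordingly, existing algorithms are of two kinds. Those of the first kind return $k$ flats with ratio $1+\epsilon$, in time at least exponential in $k$. They are based on sampling \cite{DRVW06,FL11,DX12} or on core-sets \cite{HV02,EV05,VX12,FSS20,TWZ22}. Those of the second kind are bicriteria algorithms, which return more than $k$ flats \cite{AP03,FFSS07,FL11}. For example, greedy covering serves all but a $\gamma$ fraction of the points with $O(k\log\frac1\gamma)$ flats, but it guarantees only a $1-1/e$ fraction with $k$ flats.

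\medskip
\noindent\textbf{Relations with mixture learning:} Another line of work assumes a generative model and recovers the clusters. It requires the subspaces or components to be separated \cite{SEC14,BK20}, or it treats a specific parametric family, such as standard Gaussians on hyperplanes \cite{DK20}. In our setting the clusters cannot be recovered in general. Section \ref{sec-hard} contains inputs that are explained equally well by disjoint families of lines.

\section{Main Results and Techniques}

We write $\|p,G\|$ for the distance from a point $p$ to a flat $G$, and $\|p,\mathbb F\|$ for the distance to the nearest member of a family $\mathbb F$. A probability measure is \emph{log-concave} if it is a point mass, or if it has a log-concave density on the affine hull of its support. This class is closed under affine maps and under conditioning on convex sets \cite{Bor75}.

\begin{definition}[Smooth Cluster]
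Let $\omega\ge1$. A probability measure $\nu$ on $\R^d$ is an $\omega$-smooth cluster on a $j$-flat if $\nu\le\omega\lambda$ for some log-concave probability measure $\lambda$ supported in that flat. A $(k,j,\omega)$-mixture is a convex combination of $k$ such clusters.
\end{definition}

Gaussian distributions, products of Erlang distributions, and uniform distributions on convex bodies are $1$-smooth. If an adversary deletes all but a $1/\omega$ fraction of one of them, the rest is $\omega$-smooth. Smooth clusters are regular in the sense of \cite{DX12}.\footnote{A one-dimensional marginal of $\lambda$ with variance $s^2>0$ has density at most $1/s$ \cite{LV07}. The same marginal of $\nu$ thus has variance at most $\omega s^2$ and mean absolute deviation at least $s/(4\omega)$. So its coefficient of variation is at most $4\omega^{3/2}$.}

The input is a distribution $\mu$ on $\R^d$ from which we can sample, for example the uniform distribution on a point set $P$.

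\begin{definition}[Smooth Optimum]
\label{def-opt}
Consider all pairs $(p,x)$ of random points such that $p$ has law $\mu$ and the law of $x$ is a $(k,j,\omega)$-mixture. For $0\le\eta<1$ and $1\le\tau<\infty$, take the infima over these pairs
\[
\delta_\eta(\mu)=\inf\{\delta:\Pr(\|p-x\|>\delta)\le\eta\},\qquad
\Delta_\tau(\mu)=\inf\,(\E\|p-x\|^\tau)^{1/\tau}.
\]
\end{definition}

The noise $p-x$ is arbitrary and may depend on $x$. If $x$ were only required to lie on $k$ flats, then $\delta_\eta$ would be the optimal covering radius with an $\eta$ fraction of outliers, and $\Delta_\tau^\tau$ would be the optimal $L_\tau$ sense objective value. So these quantities equal the true optima whenever each optimal cluster has a smooth projection onto its flat.

\subsection{Main Results}

The algorithms below return exactly $k$ flats in $(jk/\gamma)^{O(j)}d$ time. Assigning $n$ input points to these flats takes a further $O(jknd)$ time. The notation $\tilde O$ hides a factor $\log^4(\omega/\gamma)$.

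\begin{itemize}
\item \textbf{Projective clustering with many flats} (Theorem \ref{the-main}(a)): All but a $\gamma$ fraction of $\mu$ lies within $\tilde O(j\omega/\gamma)\,\delta_{\gamma/25}(\mu)$ of the output.

\item \textbf{Arbitrarily many outliers} (Theorem \ref{the-main}(b)): For every $\eta<1$, all but an $\eta+\gamma$ fraction lies within $\tilde O(j\omega/\gamma^3)\,\delta_\eta(\mu)$ of the output.

\item \textbf{$L_\tau$ sense projective clustering} (Corollary \ref{cor-tau}): All but a $\gamma$ fraction lies within $\tilde O(j\omega/\gamma^{1+1/\tau})\,\Delta_\tau(\mu)$ of the output.

\item \textbf{Matching hardness} (Theorem \ref{the-hard}): Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factors $\omega/\gamma$ and $\omega/\gamma^{1+1/\tau}$ above are necessary, already for $j=1$. For $\omega=1$, the hard clusters are uniform distributions on segments. In particular, no constant ratio is possible without outliers.
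\end{itemize}

\noindent\textbf{Comparisons with previous results:} To our knowledge, this is the first approximation algorithm for projective clustering that uses exactly $k$ flats, is polynomial in $k$, and needs neither separation nor a parametric model. Its ratio is a constant rather than $1+\epsilon$, and the hardness result shows that this loss is unavoidable. The running time remains exponential in $j$. Two exponents are left open. For a large $\eta$, we do not know whether $\gamma^{-3}$ can be improved. If the retained points are measured by their $L_\tau$ average instead of their maximum distance, our bounds on the exponent of $1/\gamma$ are $1$ and $1+1/\tau$.

\subsection{Key Techniques}

For $k$-center with outliers, Charikar \emph{et al.} \cite{CKMN01} repeatedly pick a heavy small ball and delete a larger concentric ball. The larger ball swallows every optimal cluster that the small one touches. This fails for flats, because a heavy thin cylinder may consist of short pieces of many clusters that merely cross it. Choosing such a flat wastes one of our $k$ choices.

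Our \emph{Isolation Lemma} shows that, for any family of flats, almost all such crossing points are close to many flats of the family. The bound depends neither on the size of the family nor on the dimension. To use it, we scan the flats of a greedy cover in random order (\emph{Random Peeling}). A point that survives the first $q$ steps is unlikely to be close to many flats accepted in the next $q$ steps. Hence few choices are wasted. We let the process run past $k$ flats, and then show that the $k$ heaviest flats suffice.

For the lower bound, we construct a bundle of segments that splits into three classes. At almost every position along the bundle the classes nearly coincide, so the input does not reveal which one is present. At a few short windows the choice of class matters, and there we encode edge coloring.

\section{Median Partition and Isolation Lemma}

This section concerns a single log-concave measure and is independent of the algorithm. We use the following inequality of Lov\'asz and Simonovits \cite{LS93}. In this form it is \cite[Corollary 4]{Fra09}, applied to the affine map that sends $x$ to $x$ minus its projection onto $G$.

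\begin{lemma}[\cite{LS93,Fra09}]
\label{lem-ls}
Let $\lambda$ be a log-concave probability measure, $G$ be a flat, and $0<r<R$. Then
$\lambda(\|x,G\|>R)\le\lambda(\|x,G\|>r)^{(R/r+1)/2}$.
\end{lemma}

\subsection{Median Partition}

\begin{definition}[Median Partition]
A median partition of $\lambda$ is a finite binary tree of convex sets, called cells. The root is the affine hull of the support of $\lambda$. Each internal cell is split by a hyperplane into two disjoint children of equal measure.
\end{definition}

The next construction, like the slab partition of \cite{DX12}, cuts at quantiles of one coordinate after another.

\begin{lemma}
\label{lem-median}
Let $\lambda$ be log-concave and not a point mass, and let $h,\xi>0$. Then $\lambda$ has a median partition whose leaves of diameter greater than $h$ have total measure at most $\xi$.
\end{lemma}
\begin{proof}
Fix orthonormal coordinates on the root, and let $a$ be its dimension. Take a cell $Q$ and a coordinate. Since $\lambda$ has a density, $q$ levels of median cuts in this coordinate divide $Q$ into $2^q$ slabs of equal measure. Choose an interval $[-D,D]$ that contains this coordinate for all but a $\xi/(2a)$ fraction of $Q$. At most $2D\sqrt a/h+2$ slabs of width greater than $h/\sqrt a$ meet the interval. So for large $q$, all slabs of such width form at most a $\xi/a$ fraction of $Q$. Apply this step to every current leaf, for each of the $a$ coordinates in turn.
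\qed
\end{proof}

\subsection{Isolation Lemma}

\begin{definition}[Absorption]
A flat $G$ $(R,\zeta)$-absorbs a probability measure $\lambda$ if $\lambda(\|x,G\|>R)\le\zeta$.
\end{definition}

\begin{lemma}[Isolation Lemma]
\label{lem-iso}
Let $\lambda$ be a log-concave probability measure, $\mathcal G$ be a finite set of flats, $0<r<R$, $0<\zeta<1$, and $K\ge1$. Let $B$ be the set of points that are
\begin{enumerate}
\item within distance $r$ of some flat of $\mathcal G$ that does not $(R,\zeta)$-absorb $\lambda$, and
\item within distance $R$ of at most $K$ flats of $\mathcal G$.
\end{enumerate}
Then $\lambda(B)\le2\zeta+16K\frac rR\ln\frac1\zeta$.
\end{lemma}
\begin{proof}
If $\lambda$ is a point mass, then $\lambda(B)=0$. Otherwise take the partition of Lemma \ref{lem-median} with $h=R-r$ and any $\xi>0$. Let $\lambda_Q$ be $\lambda$ conditioned on a cell $Q$, let $N_s(G)=\{x:\|x,G\|\le s\}$, and put $\kappa=4\frac rR\ln\frac1\zeta$.

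Let $G\in\mathcal G$ be a flat that does not absorb $\lambda$. Let $\mathcal Q_G$ be the set of maximal cells $Q$ such that $G$ absorbs $\lambda_Q$. These cells are disjoint. They cover every leaf of diameter at most $h$ that meets $N_r(G)$, because such a leaf lies inside $N_R(G)$. Each $Q\in\mathcal Q_G$ has a parent $Q'$, and $G$ does not absorb $\lambda_{Q'}$. Lemma \ref{lem-ls} gives
\[
\zeta<\bigl(1-\lambda_{Q'}(N_r(G))\bigr)^{(R/r+1)/2}\le\exp\Bigl(-\frac R{2r}\,\lambda_{Q'}(N_r(G))\Bigr).
\]
So $\lambda_{Q'}(N_r(G))\le\kappa/2$. Since $\lambda(Q')=2\lambda(Q)$,
\begin{equation}
\lambda(Q\cap N_r(G))\le\kappa\,\lambda(Q). \label{eq-thin}
\end{equation}

Call a cell $Q$ \emph{sparse} if $\lambda_Q(B)\le\zeta+2\kappa K$. The maximal sparse cells are disjoint, so the part of $B$ inside sparse cells has measure at most $\zeta+2\kappa K$. If $Q\in\mathcal Q_G$ is not sparse, then $\lambda_Q(B\cap N_R(G))\ge2\kappa K$, and (\ref{eq-thin}) gives
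\[
\lambda(Q\cap N_r(G))\le\frac1{2K}\,\lambda(Q\cap B\cap N_R(G)).
\]
Sum this over all such pairs $(G,Q)$. By the second condition on $B$, the right sides add up to at most $\lambda(B)/2$. By the first condition, the sets on the left cover all of $B$ outside the sparse cells and the large leaves. Hence
\[
\lambda(B)\le\xi+\zeta+2\kappa K+\lambda(B)/2.
\]
Letting $\xi\to0$ proves the lemma.
\qed
\end{proof}

The choice of maximal cells is the stopping time argument familiar from the Calder\'on--Zygmund decomposition. Median cuts, in place of dyadic cubes, remove the dependence on the dimension.

\section{Uniform Sampling and Random Peeling}
\label{sec-peel}

This section turns the Isolation Lemma into a procedure for choosing $k$ flats. Fix $0<\epsilon\le1/2$ and an integer $\ell\ge7$, and set
\begin{equation}
\sigma=2^{-\ell},\quad K=11\ell,\quad\zeta=\frac\sigma{8\omega},\quad A=\frac{256\,\omega K}{\sigma}\ln\frac1\zeta,\quad\beta=\frac{40\,\ell^2\sigma}{\epsilon^2}. \label{eq-par}
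\end{equation}
Fix also $\delta>0$ and a pair $(p,x)$ as in Definition \ref{def-opt} with $\Pr(\|p-x\|>\delta)\le\eta$. We attach to the pair a random label $i\in\{1,\dots,k\}$ such that, given $i$, the point $x$ has law $\nu_i\le\omega\lambda_i$, where $\lambda_i$ is log-concave on a $j$-flat. Put
\[
r=(j+2)\delta,\qquad R=Ar.
\]
We say that $G$ \emph{absorbs cluster $i$} if it $(R/2,\zeta)$-absorbs $\lambda_i$.

\subsection{Uniform Sampling}

Let $S$ consist of $m$ independent copies of $p$. Each has a point $x$ and a label, which the algorithm does not see. A sample point is an \emph{outlier} if $\|p-x\|>\delta$. The other sample points with label $i$ form the set $S_i$. A \emph{candidate} is the affine hull of at most $j+1$ points of $S$, as in RANSAC \cite{FB81}.

\begin{lemma}
\label{lem-sample}
For a suitable $m=\Theta(jk\sigma^{-3}\log\frac{jk}\sigma)$, the following hold together with probability at least $9/10$ (see Section \ref{sec-sample} for the proof). The counts in (P2) and (P3) are totals over all $i$.
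\begin{description}
\item[(P1)] There are at most $(\eta+\sigma)m$ outliers. Each $S_i$ lies within distance $r$ of a single candidate.
\item[(P2)] For any candidates $G_1,\dots,G_k$, there are at most $\sigma m$ points $p\in S_i$ such that $G_i$ absorbs cluster $i$ and $\|p,G_i\|>R$.
\item[(P3)] For any set $\mathcal G$ of at most $k/\sigma$ candidates, there are at most $\sigma m$ points $p\in S_i$ that are within $r$ of a flat of $\mathcal G$ not absorbing cluster $i$, and within $R$ of at most $K$ flats of $\mathcal G$.
\item[(P4)] For any family $\mathbb F$ of $k$ candidates and any $s\ge0$,
\[
\mu(\|p,\mathbb F\|>s)\le\tfrac1m\,|\{p\in S:\|p,\mathbb F\|>s\}|+\sigma.
\]
\end{description}
\end{lemma}

\subsection{Random Peeling}

\noindent\textbf{Algorithm Random-Peeling}\\
\textbf{Input:} The sample $S$, the numbers $k,\epsilon,\sigma$, and two radii $r\le R$.\\
\textbf{Output:} $k$ candidates.
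\begin{enumerate}
\item Set $U=S$.
\item While $|U|>\sigma m$, do the following.
\begin{enumerate}
\item Mark all points of $U$ as ungrouped. Repeatedly choose the candidate with the most ungrouped points of $U$ within distance $r$, and make these points its \emph{group}. Stop as soon as at least $\epsilon|U|$ points are grouped. Let $\theta$ be the size of the last group.
\item If $\theta<\sigma m/k$, go to Step 3.
\item Scan the chosen candidates in uniformly random order. If at least a $1-\epsilon$ fraction of the group of $G$ is still in $U$ when $G$ is scanned, \emph{accept} $G$ and delete from $U$ all points within distance $R$ of $G$. The number of points deleted is the \emph{weight} of $G$.
\end{enumerate}
\item Output the $k$ accepted flats of largest weight. If there are fewer than $k$, add arbitrary candidates.
\end{enumerate}

\begin{theorem}
\label{the-peel}
Assume (P1)--(P3). With probability at least $9/10$, the number of points of $S$ farther than $R$ from the output is at most
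\begin{description}
\item[(a)] $(12\eta+9\beta)m$, if $\epsilon=1/2$;
\item[(b)] $(\eta+3\epsilon+2\beta)m$, for every $\epsilon\le1/2$.
\end{description}
\end{theorem}

We first record three facts about a \emph{round}, by which we mean an iteration of Step 2 that reaches (c).

First, the groups are nonempty and their sizes do not increase. So if $M$ candidates are chosen, then $M\theta\le m$ and $M\le k/\sigma$.

Second, every group loses at least an $\epsilon$ fraction of its points during the scan. So $|U|$ is multiplied by at most $1-\epsilon^2$, and there are at most $1+\epsilon^{-2}\ln\frac1\sigma\le\ell/\epsilon^2$ rounds.

Third, just before the last choice in (a), fewer than $\epsilon|U|$ points are grouped, and every candidate has at most $\theta$ ungrouped points within distance $r$. By (P1),
\begin{equation}
\text{any $u$ of the sets $S_i$ contain at most $\epsilon|U|+u\theta$ points of $U$.} \label{eq-greedy}
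\end{equation}
Here $U$ is taken at the start of the iteration. This also holds in an iteration that exits at (b).

Next we classify the accepted flats and the points. A cluster is \emph{open} until some accepted flat absorbs it. An accepted flat is \emph{wasted} if it absorbs no cluster that was open just before its acceptance. A sample point is \emph{exceptional} if it is an outlier, or if it belongs to $S_i$ and is farther than $R$ from the first accepted flat that absorbs cluster $i$. By (P1) and (P2), the number $z$ of exceptional points satisfies
\begin{equation}
z\le(\eta+2\sigma)m. \label{eq-z}
\end{equation}
At every moment, each point of $U$ is exceptional or belongs to an open cluster. Let $\theta(G)$ be the value of $\theta$ in the round that accepts $G$.

\begin{lemma}
\label{lem-waste}
There is a random variable $Z\ge0$ with $\E Z\le\beta m/10$ such that every set $\mathcal W$ of wasted flats satisfies
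\[
(1-\epsilon)\sum_{G\in\mathcal W}\theta(G)\le z(\mathcal W)+Z,
\]
where $z(\mathcal W)$ is the number of exceptional points deleted by the flats of $\mathcal W$.
\end{lemma}
\begin{proof}
The \emph{witnesses} of an accepted flat $G$ are the points of its group that it deletes. There are at least $(1-\epsilon)\theta(G)$ of them, and different flats have disjoint sets of witnesses. A witness $p\in S_i$ of $G$ is \emph{crossing} if $G$ does not absorb cluster $i$. A wasted flat absorbs no open cluster, so each of its witnesses is exceptional or crossing.

In a round with $M$ chosen candidates, call a flat \emph{late} if its position in the scan exceeds $\sigma M$. The other flats of the round contribute at most $\sigma M\theta\le\sigma m$ to the sum in the lemma. Let $Z$ be the sum, over all rounds, of $\sigma m$ plus the number of crossing witnesses of late flats. Then the stated inequality holds, and it remains to bound $\E Z$.

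Condition on everything before the scan of one round. Divide the positions into windows $\{1\},(1,2],(2,4],\dots$, where the last window is cut off at $M$. At most $\ell+1$ windows contain late positions. Fix one of them, and let $\mathcal G$ be the set of flats accepted in it. Call $p$ \emph{crowded} if it is in $U$ when the window starts and is within $R$ of more than $K$ flats of $\mathcal G$. By (P3), all but at most $\sigma m$ of the crossing witnesses of flats of $\mathcal G$ are crowded.

\begin{claim}
Each point $p\in S$ is crowded with probability at most $2\sigma$.
\end{claim}

This is clear for the window $\{1\}$, so let the window start after $q\ge1$ steps. Call a chosen candidate \emph{live} if it is unscanned, is within $R$ of $p$, and has at least a $1-\epsilon$ fraction of its group in $U$. The set of live candidates only shrinks, and scanning a live candidate removes $p$ from $U$.

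Suppose that after $q$ steps, $p\in U$ and more than $\ell M/q$ candidates are live. This requires $q>\ell$. Moreover, more than $\ell M/q$ candidates were live before each of these steps, and none of them was scanned in that step. The probability of this event is at most $(1-\ell/q)^q\le e^{-\ell}\le\sigma$.

Suppose instead that $a\le\ell M/q$ candidates are live after $q$ steps. For $p$ to be crowded, at least $K$ of them must fall in the window. The window contains a fraction $\min\{q,M-q\}/(M-q)\le2q/M$ of the remaining positions. So the probability is at most
\[
\binom aK\Bigl(\frac{2q}M\Bigr)^K\le\Bigl(\frac{2e\ell}K\Bigr)^K\le2^{-K}\le\sigma.
\]
This proves the claim.

Hence a round contributes at most $\sigma m+3(\ell+1)\sigma m\le4\ell\sigma m$ to $Z$ in expectation. Since there are at most $\ell/\epsilon^2$ rounds, $\E Z\le\beta m/10$.
\qed
\end{proof}

The bound on the number of live candidates follows the degree reduction argument for random greedy independent sets \cite{BFS12}.

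\begin{proof}[\textbf{of Theorem \ref{the-peel}}]
By Markov's inequality, $Z\le\beta m$ with probability at least $9/10$. Assume that this holds. Accepted flats delete disjoint sets of points. So it suffices to exhibit at most $k$ accepted flats of large total weight.

\smallskip
\noindent\textbf{Part (a).} Let $U_t$ be the set $U$ after $t-1$ rounds, and let $u_t$ be the number of open clusters at that time. Thus $U_1=S$ and $u_1=k$. Let $\theta_t$ be the value of $\theta$ in round $t$, and let $w_t$ be the number of wasted flats in it.

When the algorithm stops, either $|U|\le\sigma m$, or (\ref{eq-greedy}) gives $|U|\le z+|U|/2+\sigma m$. So there is a first index $t^*$ with $|U_{t^*}|\le4z+2\sigma m$. For $t<t^*$, we have $|U_t|>4z$, and (\ref{eq-greedy}) gives $|U_t|\le z+|U_t|/2+u_t\theta_t$. Hence
\begin{equation}
u_t\theta_t\ge|U_t|/4>0. \label{eq-avg}
\end{equation}

We show by backward induction on $t\le t^*$ that some set of at most $u_t$ flats, accepted in rounds $t,\dots,t^*-1$, has total weight at least
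\begin{equation}
|U_t|-|U_{t^*}|-4\sum_{s=t}^{t^*-1}w_s\theta_s. \label{eq-back}
\end{equation}
For $t=t^*$, take the empty set. For $t<t^*$, take the set for $t+1$ and add all flats accepted in round $t$. This adds weight $|U_t|-|U_{t+1}|$. At most $u_t-u_{t+1}$ of the added flats are not wasted. So we now have at most $u_t+w_t$ flats, of total weight at most $|U_t|$. If there are more than $u_t$, keep the $u_t$ heaviest. The weight lost is at most $|U_t|\,w_t/u_t$, which is at most $4w_t\theta_t$ by (\ref{eq-avg}). This completes the induction.

Take $t=1$ in (\ref{eq-back}) and apply Lemma \ref{lem-waste} and (\ref{eq-z}). The output misses at most
\[
4z+2\sigma m+8(z+Z)\le(12\eta+26\sigma+8\beta)m\le(12\eta+9\beta)m
\]
points.

\smallskip
\noindent\textbf{Part (b).} Suppose that at most $k$ flats are accepted. Then all of them are output. By the stopping rules and (\ref{eq-greedy}), at most $z+\epsilon m+\sigma m$ points remain, which is within the bound.

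Otherwise, let $V$ be the set $U$ just after the $k$-th acceptance. Let $\mathcal W$ be the set of wasted flats among the first $k$, and let $w=|\mathcal W|$. At most $w$ clusters are open at this time. Let $\theta^*$ be the smallest value of $\theta$ in the rounds so far, including the current one. The set $V$ contains at most $z-z(\mathcal W)$ exceptional points. Applying (\ref{eq-greedy}) to the round that attains $\theta^*$, we get
\[
|V|\le z-z(\mathcal W)+\epsilon m+w\theta^*.
\]
Since witnesses are disjoint, $(1-\epsilon)w\theta^*\le m$, and so $w\theta^*\le2m$. Lemma \ref{lem-waste} now gives $w\theta^*\le z(\mathcal W)+Z+2\epsilon m$. Therefore
\[
|V|\le z+Z+3\epsilon m\le(\eta+3\epsilon+2\beta)m.
\]
The first $k$ accepted flats have total weight $m-|V|$, which finishes the proof.
\qed
\end{proof}

\section{Approximation Algorithm for Projective Clustering}

\subsection{Algorithm Outline}

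Algorithm Random-Peeling needs the radius $r$, which is unknown. But it uses $r$ only to test whether $\|p,G\|\le r$ or $\|p,G\|\le Ar$, for a sample point $p$ and a candidate $G$. So we try every value of $r$ at which one of these tests changes, and keep the best result. No bound on the coordinates of the input is needed.

\subsection{Algorithm for Projective Clustering}

The algorithm has two settings, one for each part of Theorem \ref{the-peel}:
\[
\text{(a)}\ \ \epsilon=\tfrac12,\ \ \eta=\tfrac\gamma{25},\ \ \xi=0.6\gamma;\qquad
\text{(b)}\ \ \epsilon=\tfrac\gamma{10},\ \ \eta\text{ is given},\ \ \xi=\eta+0.6\gamma.
\]

\noindent\textbf{Algorithm Many-Flats}\\
\textbf{Input:} Sample access to $\mu$, positive integers $k$ and $j$, numbers $\omega\ge1$ and $0<\gamma<1/2$, and one of the two settings.\\
\textbf{Output:} $k$ flats of dimension $j$.
\begin{enumerate}
\item Let $\ell\ge7$ be the smallest integer for which (\ref{eq-par}) gives $\beta\le\gamma/100$.
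\item Draw a sample $S$ of the size $m$ in Lemma \ref{lem-sample}. Compute $\|p,G\|$ for every $p\in S$ and every candidate $G$.
\item For every number $\hat r$ of the form $\|p,G\|$ or $\|p,G\|/A$, run Algorithm Random-Peeling with radii $\hat r$ and $A\hat r$.
\item For each resulting family $\mathbb F$, find the least $s\ge0$ such that at most $\xi m$ points of $S$ are farther than $s$ from $\mathbb F$. Output the family with the smallest $s$, after extending its flats to dimension $j$.
\end{enumerate}

\noindent\textbf{Running Time:} The choice of $\ell$ gives $\ell=O(\log\frac1\gamma)$ and $1/\sigma=O(\ell^2/(\epsilon^2\gamma))$. Hence $m=(jk/\gamma)^{O(1)}$. There are at most $m^{j+1}$ candidates and $2m^{j+2}$ runs, and each run takes $m^{j+O(1)}$ steps. The total is $(jk/\gamma)^{O(j)}d$ arithmetic operations.

\begin{theorem}
\label{the-main}
There is an absolute constant $C$ such that, for every distribution $\mu$ on $\R^d$, the output $\mathbb F$ of Algorithm Many-Flats satisfies the following with probability at least $4/5$.
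\begin{description}
\item[(a)] In the first setting, all but a $\gamma$ fraction of $\mu$ has
\[
\|p,\mathbb F\|\le C\,\frac{j\omega}\gamma\,\log^4\frac\omega\gamma\cdot\delta_{\gamma/25}(\mu).
\]
\item[(b)] In the second setting, all but an $\eta+\gamma$ fraction of $\mu$ has
\[
\|p,\mathbb F\|\le C\,\frac{j\omega}{\gamma^3}\,\log^4\frac\omega\gamma\cdot\delta_\eta(\mu).
\]
\end{description}
\end{theorem}
\begin{proof}
We may assume that $\delta_\eta(\mu)$ is finite. Fix $\delta>\delta_\eta(\mu)$, and define $(p,x)$, $r$ and $R$ as in Section \ref{sec-peel}. Let $\hat r$ be the largest value in Step 3 that is at most $r$. It exists because $0$ is one of the values. The run with $\hat r$ behaves exactly like a run with $r$.

By Lemma \ref{lem-sample} and Theorem \ref{the-peel}, with probability at least $4/5$, (P4) holds and this run leaves at most $\xi m$ sample points farther than $R$. Indeed, $12\eta+9\beta\le0.6\gamma$ in setting (a), and $3\epsilon+2\beta\le0.6\gamma$ in setting (b). The family selected in Step 4 then has $s\le R$, and (P4) gives
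\begin{equation}
\mu\bigl(\|p,\mathbb F\|>(j+2)A\delta\bigr)\le\xi+\sigma. \label{eq-final}
\end{equation}
The algorithm does not depend on $\delta$, and the events (\ref{eq-final}) shrink as $\delta$ decreases. By continuity of measure, (\ref{eq-final}) also holds for $\delta=\delta_\eta(\mu)$ with probability at least $4/5$. Finally, $\sigma\le\gamma/100$ and $A=O(\omega\epsilon^{-2}\gamma^{-1}\log^4\frac\omega\gamma)$.
\qed
\end{proof}

\subsection{Extensions}

\noindent\textbf{$L_\tau$ sense projective clustering:} Markov's inequality gives $\delta_{\gamma/25}(\mu)\le(25/\gamma)^{1/\tau}\Delta_\tau(\mu)$. So one output serves every $\tau$.

\begin{corollary}
\label{cor-tau}
In setting (a), the following holds for all $1\le\tau<\infty$ with probability at least $4/5$. After discarding at most a $\gamma$ fraction of $\mu$, the maximum distance to the output is at most
\[
25C\,j\omega\,\gamma^{-1-1/\tau}\log^4\frac\omega\gamma\cdot\Delta_\tau(\mu).
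\]
The same bound therefore holds for the $L_\tau$ average of the remaining distances.
\end{corollary}

For example, let $\mu$ be any mixture of $k$ log-concave distributions on $\R^d$, with weights $\alpha_i$. Let $v_i$ be the sum of all but the $j$ largest eigenvalues of the $i$-th covariance matrix. Projecting each component onto its best fitting $j$-flat shows that $\Delta_2(\mu)^2\le\sum_i\alpha_iv_i$, with $\omega=1$.

\medskip
\noindent\textbf{Finite point sets:} Theorem \ref{the-main} applies to any point set $P$, with $\mu$ uniform on $P$. If instead $P$ consists of $n\ge m$ independent draws from a distribution $\mu$, we use its first $m$ points as $S$. At most a $\xi$ fraction of these are farther than the radius in Theorem \ref{the-main}. By (\ref{eq-final}) and Hoeffding's inequality for the other points, at most $(\xi+2\sigma)n$ points of $P$ are farther than this radius, with probability at least $3/4$. So the guarantees in terms of $\mu$ also hold for the points of $P$.

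\section{Hardness of Approximation}
\label{sec-hard}

This section shows that the dependence on $\omega$ and $\gamma$ in Theorem \ref{the-main}(a) cannot be improved by more than logarithmic factors.

\begin{theorem}
\label{the-hard}
There are absolute constants $C',\gamma_0>0$ such that the following holds for all fixed $\omega\ge1$ and $0<\gamma\le\gamma_0$. Given $d$, $k$, and a multiset $P$ of rational points in $\R^d$, with uniform distribution $\mu$, it is NP-hard to distinguish two cases for $j=1$.
\begin{description}
\item[Yes:] $\delta_0(\mu)\le C'\gamma/\omega$, and $\Delta_\tau(\mu)\le C'\gamma^{1+1/\tau}/\omega$ for all $\tau\ge1$.
\item[No:] Any $k$ lines leave at least $2\gamma|P|$ points at distance at least $1$.
\end{description}
For $\omega=1$, the mixture in the first case consists of $k$ uniform distributions on segments, with equal weights.
\end{theorem}

In the No case, after discarding $\gamma|P|$ points, the maximum distance is at least $1$ and the $L_\tau$ average is at least $\gamma^{1/\tau}$. This gives the three lower bounds announced in Section 2.

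We reduce from edge coloring. Holyer's reduction uses a gadget of bounded size for each variable and clause of a formula with bounded occurrences, so it preserves a constant gap.

\begin{lemma}[\cite{Hol81,Pet94}]
\label{lem-edge}
There is a constant $c_0>0$ for which it is NP-hard to distinguish cubic graphs $H=(V,E)$ that have a proper $3$-edge-coloring from those in which every assignment of three colors to the edges is improper at $c_0|V|$ or more vertices.
\end{lemma}

We may assume that $H$ is simple and triangle-free. To arrange this, replace each vertex by a copy of $K_{2,3}$, and attach its three edges to the three vertices of degree two. A coloring of these three edges extends properly to the copy if and only if the colors are distinct. So the gap shrinks by a factor of at most $5$, and we adjust $c_0$ accordingly.

\subsection{The Construction}

Let $N=\lfloor c_0\omega/(132\gamma)\rfloor$. If $\gamma_0$ is small, then $N\ge\omega$ and $N$ exceeds any required absolute constant. All constants hidden in this section are absolute. We write $\one_a$ for the standard unit vector indexed by $a$.

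Greedily choose a proper vertex coloring $\chi:V\to\{1,2,3,4\}$, and call $\chi(u)$ the \emph{level} of $u$. For an edge $e=uv$, let $y_e:\R\to\R^V$ be the affine map with
\[
y_e(\chi(u))=\one_u,\qquad y_e(\chi(v))=\one_v.
\]
For $i\in\{0,\dots,4\}$, let $\phi_i(e,t)$ be the coordinate of $y_e(t)$ at the endpoint of $e$ of level $i$, or $0$ if there is no such endpoint.

Let $\Sigma$ be the set of multiples of $N^{-3}$ in $[-1,5]$ at distance at least $1/N$ from $\{0,\dots,4\}$. Let $J=\{0,\dots,4\}\cup\Sigma$. Define $\R^2$-valued functions
\[
h_i(e,t)=(t-i,\ \phi_i(e,t))\quad(0\le i\le4),\qquad h_s(e,t)=(2N(t-s),\ 0)\quad(s\in\Sigma).
\]
For every edge $e$ and every string of digits $b\in\mathbb Z_3^J$, define the line
\[
L_{e,b}(t)=\Bigl(N^2t,\ \ y_e(t),\ \ \bigl(\one_{b_s}\otimes h_s(e,t)\bigr)_{s\in J}\Bigr)\in\R^{1+|V|+6|J|}.
\]
Thus block $s$ has three slots, and the digit $b_s$ selects the slot that holds $h_s(e,t)$. The digit becomes invisible when $h_s$ vanishes. Erasing different digits at different times is the mechanism of the classical constructions of Kakeya sets \cite{Bes63}. There are $3k$ lines, where $k=|E|\,3^{|J|-1}$.

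The five intervals $|t-i|\le1/(2N)$, for $0\le i\le4$, are the \emph{cores}. Let $\pi$ be the distribution on $[-1,5]$ whose density is proportional to $\lfloor\omega\rfloor$ on the cores and to $1$ elsewhere. Then $\pi$ is at most $\omega$ times the uniform distribution.

Cut $[-1,5]$ into intervals of length $1/(2N^5)$. The multiset $P$ contains $L_{e,b}(t)$ for every line and every midpoint $t$ of these intervals, with multiplicity $\lfloor\omega\rfloor$ in the cores and $1$ elsewhere. We have $|P|\le66kN^5$, which is linear in $|E|$ for fixed $\omega$ and $\gamma$.

\subsection{Completeness and Soundness}

\begin{lemma}
\label{lem-yes}
If $H$ has a proper $3$-edge-coloring, then $\delta_0(\mu)=O(1/N)$ and $\Delta_\tau(\mu)=O((\omega/N)^{1/\tau}/N)$.
\end{lemma}
\begin{proof}
Let $\psi:E\to\mathbb Z_3$ be the coloring. Select the $k$ lines $L_{e,b}$ with $\sum_sb_s=\psi(e)$. For each $t\in[-1,5]$, we divide all $3k$ lines into triples as follows.
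\begin{enumerate}
\item Suppose that $t$ is at distance at least $1/N$ from $\{0,\dots,4\}$. Take a nearest $s\in\Sigma$, so that $|t-s|\le N^{-3}$. Group the lines that differ only in the digit $b_s$. At time $t$, each triple has diameter $O(N^{-2})$.
\item Suppose that $|t-i|<1/N$. Among the edges with no endpoint of level $i$, group the lines that differ only in $b_i$. Here $h_i=(t-i,0)$, so the diameter is $O(1/N)$.
\item Suppose again that $|t-i|<1/N$. For each vertex $u$ of level $i$ and each $b$, group the three lines $L_{e,b}$ with $u\in e$. They meet at time $i$, and they differ only in the entries given by $y_e$ and $\phi_1,\dots,\phi_4$. These entries have bounded speed, so the diameter is $O(1/N)$.
\end{enumerate}
Every triple contains exactly one selected line. In the third case, this holds because $\psi$ is proper.

Draw $t$ from $\pi$, and independently draw one of the $3k$ lines uniformly. Let $p$ be the point of this line at the midpoint nearest to $t$. Let $x$ be the point at time $t$ of the selected line in the same triple. Then $p$ has law $\mu$. The selected line is uniform and independent of $t$. So the law of $x$ is an equal mixture of $k$ affine images of $\pi$, which is a $(k,1,\omega)$-mixture.

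The lines have speed $O(N^{5/2})$, so rounding $t$ moves a point by $O(N^{-2})$. Hence $\|p-x\|=O(1/N)$ always, and $\|p-x\|=O(N^{-2})$ outside an event of probability $O(\omega/N)$. Since $1/N\le(\omega/N)^{1/\tau}$, both bounds follow.
\qed
\end{proof}

For soundness, fix a midpoint $a$ in the core around $0$. There are $2N^4$ choices of $a$. Each line $L_{e,b}$ with $e=uv$ gets three \emph{marked points}, one for each level $i\in\{0,\chi(u),\chi(v)\}$. To define it, evaluate the first coordinate and the blocks $s\in\Sigma$ at time $i+a$, and all other coordinates at time $i$. The marked point is within $O(1/N)$ of the point $L_{e,b}(i+a)$ of $P$.

A marked point of level $0$ is specified by $e$ and the digits other than $b_0$. We call it an \emph{edge point}. Any other marked point is specified by a vertex and all of $b$. We call it a \emph{vertex point}. We use two facts, both immediate from the construction.
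\begin{description}
\item[(F1)] At a marked point, $h_s$ has an entry of absolute value at least $1$ whose position and value depend only on $s$ and the level. The only exception is $h_0$, which is zero at edge points.
\item[(F2)] The $y$-part of a vertex point is $\one_u$. The $y$-part of an edge point has two nonzero entries, at the endpoints of $e$. They are multiples of $1/6$, with absolute values in $[1/3,4]$.
\end{description}
So differently specified points of the same level differ by at least $1/3$ in some coordinate. There are $k$ edge points and $|V|\,3^{|J|}=2k$ vertex points, and each is a marked point of exactly three lines.

\begin{lemma}
\label{lem-triple}
There is an absolute constant $\rho>0$ such that any three distinct marked points within distance $\rho$ of a common line are the three marked points of some $L_{e,b}$ (see Section \ref{sec-triple} for the proof).
\end{lemma}

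\begin{proof}[\textbf{of Theorem \ref{the-hard}}]
Suppose that $H$ is in the second case of Lemma \ref{lem-edge}, and take any $k$ lines. Fix $a$, and let $D$ be the number of marked points farther than $\rho$ from all of these lines.

Two marked points of $L_{e,b}$ determine $e$ and $b$. So by Lemma \ref{lem-triple}, no line is within $\rho$ of four marked points. Assign each of the other $3k-D$ marked points to one line within distance $\rho$. At least $k-D$ lines receive three points. This gives $k-D$ lines $L_{e,b}$ whose marked triples are pairwise disjoint.

By averaging, at least $|E|(1-D/k)$ of these lines agree in all digits other than $b_0$. Their edges are distinct, because their edge points are distinct. Give each such edge the color $b_0$. Adjacent colored edges get different colors, because their vertex points are distinct. Color the remaining edges arbitrarily. The result is improper at no more than $2|E|D/k=3|V|D/k$ vertices. Hence $D\ge c_0k/3$.

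Each marked point is within $O(1/N)\le\rho/2$ of $3\lfloor\omega\rfloor$ corresponding members of $P$. These members are different for different marked points and different $a$. Summing over $a$, the fraction of $P$ at distance at least $\rho/2$ from the $k$ lines is at least
\[
\frac{2N^4\cdot c_0k\lfloor\omega\rfloor}{66kN^5}\ge\frac{c_0\omega}{66N}\ge2\gamma.
\]
Scaling $P$ by $\lceil2/\rho\rceil$ gives the No case. Since $N=\Theta(\omega/\gamma)$, Lemma \ref{lem-yes} gives the Yes case.
\qed
\end{proof}

\begin{remark}
\label{rem-cv}
Regularity in the sense of \cite{DX12} cannot replace smoothness in Theorem \ref{the-main}. Take only the $3k$ marked points for one value of $a$. In the Yes case, they split into $k$ collinear triples. The optimal cost is then zero, and each cluster has coefficient of variation at most $\sqrt3$. In the No case, any $k$ lines miss a $c_0/9$ fraction of the points. So every finite ratio is NP-hard for $\gamma<c_0/9$. This is a variant of the known hardness of covering point sets with no four collinear points \cite{DJ15}.
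\end{remark}

\section{Proof of Lemma \ref{lem-sample}}
\label{sec-sample}

\begin{proof}
The second part of (P1) holds almost surely, by the standard maximum volume argument. Assume that $S_i$ is nonempty. The points $x$ attached to $S_i$ have an affine hull of some dimension $q\le j$. Choose $x_0,\dots,x_q$ among them to span a simplex of largest $q$-dimensional volume, and let $p_0,\dots,p_q$ be the corresponding sample points. By Cramer's rule, each $x$ attached to $S_i$ is an affine combination $\sum_tc_tx_t$ with $|c_t|\le1$. The corresponding $p$ is within $\delta+(j+1)\delta=r$ of $\sum_tc_tp_t$, which lies on the candidate spanned by $p_0,\dots,p_q$.

Next, fix flats independently of a draw $(p,x,i)$. If the draw is counted in (P2), then $G_i$ absorbs cluster $i$ and $\|x,G_i\|>R-\delta\ge R/2$. This has probability at most $\omega\zeta=\sigma/8$.

If the draw is counted in (P3), then $x$ is within $2r$ of a flat of $\mathcal G$ that does not absorb cluster $i$, and within $R/2$ of at most $K$ flats of $\mathcal G$. Apply Lemma \ref{lem-iso} to each $\lambda_i$, with radii $2r$ and $R/2$. The probability is at most
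\[
\omega\Bigl(2\zeta+\frac{64K}A\ln\frac1\zeta\Bigr)=\frac\sigma2.
\]

To pass to candidates, we use the sample compression argument of \cite{LW86}. Each family in (P2)--(P4) is described by a list of $D=(j+1)k/\sigma$ sample indices, with repetitions allowed. We take $m\ge4D/\sigma$. Fix a list and condition on the draws it names. The family is now fixed, and the other draws, at least $m/2$ in number, are still independent.

Apply Hoeffding's inequality to the other draws for (P2) and (P3). For (P4), apply the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90}, which gives the same bound for all $s$ at once. In each case, the empirical frequency is within $\sigma/4$ of the probability, except with probability $2e^{-m\sigma^2/16}$. Including the named draws changes a frequency by at most $D/m\le\sigma/4$. Hoeffding's inequality also bounds the number of outliers in (P1).

The total failure probability is at most $2(3m^D+1)e^{-m\sigma^2/16}$. This is at most $1/10$ for a suitable $m=\Theta(D\sigma^{-2}\log\frac D\sigma)$.
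\qed
\end{proof}

\section{Proof of Lemma \ref{lem-triple}}
\label{sec-triple}

\begin{proof}
First suppose that the three points have the same level. Keep the $y$-part. In each block $s$, keep from each slot the entry given by (F1), and divide it by its value. At level $0$, drop block $0$. This linear map does not increase distances. It sends the three points to distinct vectors of the form $(y,(\one_{b_s})_s)$.

These vectors are not collinear. Indeed, on three distinct collinear points, each coordinate is constant or takes three values. So the digits would agree, and the $y$-parts would be distinct and collinear. But three distinct $y$-parts of one level are linearly independent. This is clear for vertex points. For edge points, their supports form a forest because $H$ is triangle-free, and independence follows by removing leaves.

A non-collinear triple stays non-collinear under projection onto some two coordinates. Here all coordinates are multiples of $1/6$ in $[-4,4]$, so only finitely many planar triples can occur. Choose $\rho\le1/100$ so small that none of them is within $\rho$ of a line. This excludes the case of equal levels.

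Now suppose that the levels are not all equal. Order the three points by their projections onto the common line, as $p,q,p'$. Then
\[
\|q-\alpha p-(1-\alpha)p'\|\le2\rho
\]
for some $\alpha\in[0,1]$. Let $i_p,i_q,i_{p'}$ be their levels. The first coordinate shows that $i_p\ne i_{p'}$, and that $\alpha$ is within $2\rho/N^2$ of
\[
\alpha^*=\frac{i_q-i_{p'}}{i_p-i_{p'}}.
\]
This fraction has denominator at most $4$, so $\alpha^*\in[0,1]$. All other coordinates have absolute value at most $12N$. Hence for large $N$, every coordinate of
\[
g=q-\alpha^*p-(1-\alpha^*)p'
\]
has absolute value at most $3\rho<1/4$.

If $\alpha^*\in\{0,1\}$, then two distinct marked points of the same level differ by less than $1/3$ in every coordinate, which is impossible. So the three levels are distinct, and all three coefficients in $g$ have absolute value at least $1/4$.

At most one of the points is an edge point, and the vertex points belong to different vertices. In the $y$-part of $g$, the entry of each vertex point must be cancelled by an edge point. So there is one edge point, of an edge $e$, and the two vertex points belong to the endpoints of $e$.

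Finally, fix $s\in J$. Consider all three points if $s\ne0$, and the two vertex points if $s=0$. If their digits $b_s$ are not all equal, then one of them occupies a slot of block $s$ that is zero in the other two points. By (F1), $g$ then has a coordinate of absolute value at least $1/4$, a contradiction. So the digits agree, and the three points are the marked points of one line $L_{e,b}$.
\qed
\end{proof}

\end{document}
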